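# A Direct Approach to Subinvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the existence and equivalence theorems of Ansari and Yao for vector optimization with a variable ordering cone. The feasible set is a convex subset of a Euclidean space, the cones contain the nonnegative orthant, and the objectives are subinvex with respect to a skew map $\eta$ that is affine in its second argument. Such objectives have an affine support at every point. Under the original closed-graph and coercivity conditions, this fact and the Brouwer theorem yield a generalized weakly efficient solution, with no use of variational inequalities. The same fact identifies these solutions with those of the Minty inequality. Openness of $\eta$ is never needed, and a Lipschitz condition is used only to pass to the Stampacchia inequality.

**Key Words.** Vector optimization, variable ordering cones, subinvex functions, affine supports, variational-like inequalities, Brouwer theorem.

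## 1. Introduction and Preliminaries

A common way to solve a vector optimization problem (VOP) is to solve an associated vector variational inequality. The connection with inequalities of Minty type was developed by Giannessi in Ref. 1 and, for nondifferentiable convex objectives, by Lee in Ref. 2. Variational-like inequalities led to existence results for invex problems in Ref. 3. In Ref. 4, Ansari and Yao treated the subinvex functions of Ref. 5 with a variable ordering cone. They related VOP to the Minty and Stampacchia inequalities (Theorems 2.1 and 2.2 there) and then obtained an existence theorem (Theorem 3.1 there). Related equivalence and existence results appear in Ref. 6.

The existence proof in Ref. 4 has three stages. The Minty inequality is solved by means of $\eta$-monotonicity and a fixed-point theorem for two multivalued maps on a noncompact set (Ref. 7). The solution is transferred to the Stampacchia inequality through local boundedness and closedness of the $\eta$-subdifferential. Finally, it is shown to solve VOP. The second stage uses a local Lipschitz condition, which is not among the hypotheses of the existence theorem.

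In this paper, we prove that theorem as stated, and dispense with all three stages. The point is that its hypotheses make each $\eta$-subgradient define an affine minorant that touches the objective. One can then compare objective values directly, and the only fixed-point result required is that of Brouwer. This dependence cannot be avoided, since the existence theorem implies the Brouwer theorem (Remark 3.1). The proof is in Section 3 and is independent of Section 2, where the same minorants give the two equivalence theorems.

Several ingredients are known. Regarding VOP as an equilibrium problem for the differences of objective values is standard; see, for example, Ref. 8, and see Refs. 9–10 for general existence theorems with variable cones. The weighted average in Section 3 is the partition-of-unity construction of Browder (Ref. 11), familiar also from the theory of maximal elements (Ref. 12). Adjoining finitely many points to a compact convex set is a usual way to exploit coercivity; compare Ref. 13. We carry out these steps in full. That various generalizations of invexity reduce to older notions was stressed in Ref. 14.

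Let $X\subseteq\mathbb R^n$, $f=(f_1,\dots,f_l):X\to\mathbb R^l$, and $\eta:X\times X\to\mathbb R^n$; in Ref. 4, $n=l$. Inequalities between vectors are componentwise. For $z\in X$, let $\partial^\eta f(z)$ be the set of $l\times n$ matrices $\xi$ such that[^1]

$$f(x)-f(z)\ge \xi\,\eta(x,z),\qquad \forall x\in X. \tag{1}$$

Thus, the $i$th row $\xi_i$ is an arbitrary $\eta$-subgradient of $f_i$ at $z$. The following assumptions, common to Theorems 2.1, 2.2, and 3.1 of Ref. 4, are in force throughout.

**(A1)** $X$ is nonempty and convex. For each $z\in X$, $C(z)$ is a convex cone with $\mathbb R^l_+\subseteq C(z)\subsetneq\mathbb R^l$.

**(A2)** $\eta$ is affine in its second argument and skew, that is, $\eta(x,z)=-\eta(z,x)$ for all $x,z\in X$.

**(A3)** Each $f_i$ is subinvex with respect to $\eta$, that is, $\partial^\eta f(z)\ne\emptyset$ for all $z\in X$.

Write $P(z)=\operatorname{int}C(z)$. A point $y\in X$ is a *generalized weakly efficient solution* of VOP, or briefly *solves VOP*, if

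$$f(y)-f(x)\notin P(y),\qquad\forall x\in X.$$

By (A1), $P(z)$ is open, convex, and invariant under multiplication by positive scalars, and $0\notin P(z)$. Since $\operatorname{int}C(z)+C(z)\subseteq\operatorname{int}C(z)$, we also have

$$u\in P(z)\ \text{ and }\ v\ge u\quad\Longrightarrow\quad v\in P(z). \tag{2}$$

Recall that an affine map on a convex subset of $\mathbb R^n$ extends to an affine map on $\mathbb R^n$ and is therefore continuous.

**Proposition 1.1.** Under (A1)–(A3), for each $z\in X$ there is an affine map $A_z:X\to\mathbb R^l$ with $A_z\le f$ on $X$ and $A_z(z)=f(z)$.

**Proof.** Take $\xi\in\partial^\eta f(z)$ and put $A_z(x)=f(z)+\xi\,\eta(x,z)$. By (A2), $\eta(\cdot,z)=-\eta(z,\cdot)$ is affine and vanishes at $z$. The inequality $A_z\le f$ is (1). □

In particular, each $f_i$ is a pointwise maximum of affine functions on $X$. The objectives in the three theorems of Ref. 4 are therefore convex and lower semicontinuous on the feasible set.

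**Theorem 1.1.** Brouwer; see Ref. 15. Every continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

[^1]: In the theorems of Ref. 4, $\eta$ is defined on $X\times X$, so $x$ ranges over $X$. One may instead define $\eta$ and $f$ everywhere and require (1) for all $x\in\mathbb R^n$. Our proofs of Theorems 2.1 and 3.1 are then unchanged, because they use only that $\partial^\eta f(z)$ is some nonempty set of matrices satisfying (1). The proof of Theorem 2.2 also applies, with $E=\mathbb R^n$ and $w\in\mathbb R^n$, when (A2) and the Lipschitz condition are likewise read on $\mathbb R^n$.

## 2. Vector Variational-Like Inequalities

In matrix notation, the Minty and the weak Stampacchia vector variational-like inequalities of Ref. 4 ask for a point $y\in X$ such that, respectively,

(MVVLI) $\quad\zeta\,\eta(y,x)\notin P(y)$ for all $x\in X$ and all $\zeta\in\partial^\eta f(x)$;

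$(\mathrm{SVVLI})_w\quad$ for each $x\in X$, some $\xi\in\partial^\eta f(y)$ satisfies $\xi\,\eta(y,x)\notin P(y)$.

The first result is Theorem 2.2 of Ref. 4 with the openness and Lipschitz assumptions removed. We use the usual Minty device of testing along a segment (compare Ref. 1). A single point of the segment suffices, so no limit of subgradients is taken.

**Theorem 2.1.** Under (A1)–(A3), a point $y\in X$ solves VOP iff it solves (MVVLI).

**Proof.** Suppose that $\zeta\,\eta(y,x)\in P(y)$ for some $x\in X$ and $\zeta\in\partial^\eta f(x)$. Then $f(y)-f(x)\in P(y)$ by (1) and (2), so $y$ does not solve VOP.

Conversely, suppose that $f(y)-f(x)\in P(y)$ for some $x\in X$. Put $z=(1-t)y+tx$, with $t\in(0,1)$ so small that $A_y(z)-f(x)\in P(y)$. By (2), $f(z)-f(x)\in P(y)$. Take $\zeta\in\partial^\eta f(z)$. Since $(1-t)\eta(y,z)+t\eta(x,z)=\eta(z,z)=0$, inequality (1) gives

$$(1-t)\,\zeta\,\eta(y,z)=-t\,\zeta\,\eta(x,z)\ge t\,[f(z)-f(x)].$$

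Hence $\zeta\,\eta(y,z)\in P(y)$ by (2), so $y$ does not solve (MVVLI). □

The functions $f_i$ are *locally Lipschitz with respect to* $\eta$ if each point of $X$ has an open neighborhood $N$ and a constant $k>0$ such that

$$|f_i(w)-f_i(z)|\le k\|\eta(w,z)\|,\qquad \forall w,z\in N\cap X,\quad i=1,\dots,l. \tag{3}$$

The next result is Theorem 2.1 of Ref. 4 with the openness assumption removed. Its limit argument follows Proposition 2.2 of Ref. 4, but an orthogonal projection replaces the local boundedness result of Ref. 5. We use the standard facts that the relative interior $\operatorname{ri}X$ is nonempty and that $(1-s)u+sc\in\operatorname{ri}X$ whenever $u\in X$, $c\in\operatorname{ri}X$, and $0<s\le1$ (Ref. 16, Theorems 6.1 and 6.2).

**Theorem 2.2.** Under (A1)–(A3), every solution of $(\mathrm{SVVLI})_w$ solves (MVVLI). The converse holds if the $f_i$ are locally Lipschitz with respect to $\eta$.

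**Proof.** By (1) and (A2), $\xi\,\eta(y,x)\ge f(y)-f(x)$ for all $\xi\in\partial^\eta f(y)$. So, by (2), a solution of $(\mathrm{SVVLI})_w$ solves VOP, and hence (MVVLI) by Theorem 2.1.

Now let $y$ solve (MVVLI), and choose $N\ni y$ and $k$ as in (3). We claim that, at each $z\in N\cap\operatorname{ri}X$, some $\zeta\in\partial^\eta f(z)$ has all its rows of norm at most $k$. Write $\eta(w,z)=L(w-z)$, where $L$ is linear on the subspace $E$ parallel to the affine hull of $X$. Projecting the rows of an element of $\partial^\eta f(z)$ orthogonally onto $L(E)$ does not affect (1). We thus obtain $\zeta\in\partial^\eta f(z)$ with rows $\zeta_i=Lu_i$, $u_i\in E$. For small $\varepsilon>0$, the point $w=z+\varepsilon u_i$ lies in $N\cap X$, and (1) and (3) give

$$\varepsilon\|\zeta_i\|^2\le f_i(w)-f_i(z)\le k\varepsilon\|\zeta_i\|.$$

This proves the claim.

Fix $x\in X$ and $c\in\operatorname{ri}X$. For small $t>0$, the point $z_t=(1-t-t^2)y+tx+t^2c$ lies in $N\cap\operatorname{ri}X$. Choose $\zeta^t\in\partial^\eta f(z_t)$ as in the claim. Along some sequence $t\to0$, these matrices converge to a matrix $\xi$. Passing to the limit in

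$$f(w)\ge A_y(z_t)+\zeta^t\eta(w,z_t),\qquad w\in X,$$

shows that $\xi\in\partial^\eta f(y)$. Moreover, by (A2) and (MVVLI),

$$\zeta^t[\eta(y,x)+t\,\eta(y,c)]=t^{-1}\zeta^t\eta(y,z_t)\notin P(y).$$

Since $P(y)$ is open, $\xi\,\eta(y,x)\notin P(y)$. □

The Lipschitz condition cannot be deleted from this converse, so Theorem 2.1 cannot be reached by way of $(\mathrm{SVVLI})_w$. To see this, let $C(z)\equiv\mathbb R^2_+$ and

$$X=\{x\in\mathbb R^2:|x_2|\le x_1\},\qquad f(x)=(x_2,-x_2),\qquad \eta(x,z)=(x_1-z_1,\ x_1z_2-x_2z_1).$$

At $z\ne0$, the vector $(z_2,-1)/z_1$ is an $\eta$-subgradient of $f_1$, and its negative is one of $f_2$. At the origin, the $\eta$-subgradients of either function are the vectors with first coordinate at most $-1$. Thus, (A1)–(A3) hold. The origin solves VOP because $f_1+f_2=0$. It does not solve $(\mathrm{SVVLI})_w$, because $\xi\,\eta(0,x)\ge(1,1)$ for $x=(1,0)$ and every $\xi\in\partial^\eta f(0)$.

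## 3. Existence Result for Vector Optimization Problems

We come to the main result. With condition (a) below, it contains Theorem 3.1 of Ref. 4, where $\eta$ is also required to be open.

**Theorem 3.1.** Assume (A1)–(A3), and let the multivalued map $W(z)=\mathbb R^l\setminus P(z)$ have a closed graph in $X\times\mathbb R^l$. Let $B\subseteq X$ be nonempty, compact, and convex, and let $D\subseteq X$ be compact. Suppose that, for each $z\in X\setminus D$, there is $b\in B$ such that either

(a) $\ \zeta\,\eta(z,b)\in P(z)$ for some $\zeta\in\partial^\eta f(b)$, or

(b) $\ f(z)-f(b)\in P(z)$.

Then VOP has a generalized weakly efficient solution.

**Proof.** By (1) and (2), (a) implies (b). For $x\in X$, put

$$U(x)=\{z\in X: f(z)-f(x)\in P(z)\}.$$

This set is open in $X$. Indeed, if $u\in U(x)$, then $\{z\in X:A_u(z)-f(x)\in P(z)\}$ contains $u$, lies in $U(x)$ by (2), and is open in $X$ because $A_u$ is continuous and $W$ has a closed graph.

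Suppose that VOP has no solution, which means that the sets $U(x)$ cover $X$. Choose a finite set $F\subseteq X$ such that the $U(x)$ with $x\in F$ cover $D$. By (b), the $U(x)$ with $x\in B\cup F$ cover $X$. Hence the compact convex set $K=\operatorname{conv}(B\cup F)\subseteq X$ is covered by finitely many sets $U(x_1),\dots,U(x_m)$ with $x_j\in K$.

Each set $K\setminus U(x_j)$ is compact and contains $x_j$. So the function $d_j(z)=\operatorname{dist}(z,K\setminus U(x_j))$ is continuous on $K$ and is positive exactly on $K\cap U(x_j)$. Put $\lambda_j=d_j/(d_1+\dots+d_m)$. By Theorem 1.1, there is $z\in K$ with

$$z=\sum_j\lambda_j(z)\,x_j.$$

We have $f(z)-f(x_j)\in P(z)$ whenever $\lambda_j(z)>0$. Since $P(z)$ is convex,

$$v:=f(z)-\sum_j\lambda_j(z)f(x_j)\in P(z).$$

On the other hand, Proposition 1.1 gives

$$v\le A_z(z)-\sum_j\lambda_j(z)A_z(x_j)=0.$$

By (2), $0\in P(z)$, a contradiction. □

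**Remark 3.1.** Even in the form stated in Ref. 4, the existence theorem implies the Brouwer theorem for simplices, to which Theorem 1.1 reduces by nearest-point projection. Let $\Delta=\operatorname{conv}\{e_1,\dots,e_l\}$ be the standard simplex, let $h:\Delta\to\Delta$ be continuous, and let $p=h\circ\pi$, where $\pi$ is the nearest-point projection of $\mathbb R^l$ onto $\Delta$. Take

$$X=\mathbb R^l,\quad \eta(x,z)=x-z,\quad f_i(x)=\tfrac12\|x-e_i\|^2,\quad C(z)=\{v:\langle p(z),v\rangle\ge0\}.$$

Then (A1)–(A3) hold, $\eta$ is open and continuous, and $W$ has a closed graph. Let $B=D=\{x:\|x\|\le2\}$. For $\|z\|>2$, put $b=2z/\|z\|$ and $\zeta_i=b-e_i$. Since $\|p(z)\|\le1$,

$$\langle p(z),\zeta\,\eta(z,b)\rangle=\langle b-p(z),z-b\rangle\ge\|z\|-2>0,$$

which is (a). A solution $y$ of VOP minimizes over $\mathbb R^l$ the function

$$x\mapsto\langle p(y),f(x)\rangle=\tfrac12\|x\|^2-\langle p(y),x\rangle+\tfrac12 .$$

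Therefore $y=p(y)\in\Delta$, and so $h(y)=y$.
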